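# Failure of pruning in batch gradient learning with smoothing regularization and adaptive momentum for neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Fan, Wu and Zurada proved that batch gradient learning with smoothing $L_{1/2}$ regularization and neuron-wise adaptive momentum converges to a stationary point. We show that their assumptions do not force the limit to be a local minimizer or a pruned network, even for almost all initial weights. For every momentum factor in $(0,1)$, every $p\ge6$ and every sufficiently small learning rate, we construct a sigmoid activation, of any prescribed finite smoothness, for a $p$-1-1 network with one training sample. From an open set of initial weights, training converges to a nondegenerate saddle with $p$ unstable directions and retains all $p$ input weights. This persists under small changes of the learning rate and the momentum factor. Without momentum, a convergent run retains at most one input weight, for almost every learning rate and initial point. A second example, with tuned data and learning rate and a small smoothing parameter, gives a nondegenerate saddle that attracts an open set in a 2-2-1 logistic network. Both examples survive clipping of the momentum coefficients at the momentum factor.

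**Keywords:** Feedforward neural networks, Adaptive momentum, Smoothing $L_{1/2}$ regularization, Pruning, Saddle points

## Background

The smoothing $L_{1/2}$ penalty was introduced by Wu et al. (2014) to remove redundant weights during gradient training. Fan et al. (2016) combined it with an adaptive momentum rule in the style of Shao and Zheng (2011), in which each neuron computes its own coefficient. They proved that the resulting algorithm, BGSAM, decreases the error and converges to a stationary point, and proposed it as a pruning method.

Stationarity alone does not explain pruning. The penalty removes redundant weights because it is concave away from the origin. If a neuron has more large incoming weights than there are samples, the error has a direction of negative curvature. This is the second-order argument used for linear models by Chen et al. (2010). A training algorithm therefore prunes if it avoids *strict saddles*, the stationary points at which the Hessian has a negative eigenvalue.

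Under suitable step size conditions, avoidance from almost every initial point is known for gradient descent (Lee et al. 2019), constant momentum (O'Neill and Wright 2019; Sun et al. 2019), prescribed momentum or step size schedules (Dixit et al. 2023; Muşat and Boumal 2026), and a stabilized line search (Muşat and Boumal 2025). These results do not cover momentum coefficients that keep reacting to the iterates.

There are also negative results. Muşat and Boumal (2025, Remark 6) send an open set to a saddle with one exceptional step size, an effect that disappears for almost every other step size. Li (2026) obtains attraction to a nonminimizer of a nonsmooth function. Proposition 7.3 of arXiv:2612.49702 gives an example in sparse optimization without strict complementarity.

This paper shows that the momentum rule of BGSAM can destroy the pruning guarantee of the method it was meant to accelerate. The error is at least twice continuously differentiable, the saddle is nondegenerate, and all assumptions of Fan et al. (2016) hold. In the first example the learning rate and the momentum factor may both be arbitrarily small, neither is exceptional, and every direction but one is unstable. We know of no earlier example with these features.

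Several ideas have precedents. Stabilization by oscillation is the principle of vibrational control (Meerkov 1980). Li (2026) uses a contracting cycle of a rescaled iteration. Dai (2013) fits a polynomial to prescribed iterates of an optimization method, and Ding et al. (2019) choose training targets to shape the error near given weights. The main new ingredient here is Lemma 1, which shows that forcing along one input vector lets the momentum rule cancel perturbations in arbitrarily many unstable directions.

The next section recalls the algorithm. The theorems are stated in "Main results" and explained in "Description of the examples". Their limitations are discussed in "Conclusions", and the proofs are in the "Appendix".

## The algorithm BGSAM and its clipped form

Consider a network with $p$ inputs, $q$ hidden neurons, one output and activation $g$. The output weights are $w_0=(w_{10},\dots,w_{q0})$, the weights entering hidden neuron $i$ are $w_i\in\mathbb R^p$, and $W=(w_0,\dots,w_q)$. For a smoothing parameter $a>0$ put
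$$f(x)=\begin{cases}|x|,&|x|\ge a,\\ -\dfrac{x^4}{8a^3}+\dfrac{3x^2}{4a}+\dfrac{3a}8,&|x|<a.\end{cases}$$
Given samples $(\xi^j,O^j)\in\mathbb R^p\times\mathbb R$, $1\le j\le J$, and $\lambda>0$, the error is
$$E(W)=\frac12\sum_{j=1}^J\Big(O^j-g\Big(\sum_{i=1}^q w_{i0}\,g(w_i\cdot\xi^j)\Big)\Big)^2+\lambda\sum_{i=1}^q\sum_{k=0}^p f(w_{ik})^{1/2}.\tag{1}$$
The function $f^{1/2}$ is even and $C^2$. It is analytic near $0$, and its second derivative at $0$ is $2M$, where $M=\sqrt6/(4a^{3/2})$.

Fix $\Gamma\in[1,\infty]$. For a momentum factor $\alpha\in(0,1)$ define
$$R_\alpha(v,d)=v+\alpha\min\Big\{\Gamma,\frac{(v\cdot d)_+}{\|d\|^2}\Big\}d,\qquad R_\alpha(v,0)=v,\tag{2}$$
where $t_+=\max\{t,0\}$. Starting from $W^0,W^1$, the increments $\Delta w_i^n=w_i^{n+1}-w_i^n$ are
$$\Delta w_i^n=R_\alpha\big(-\eta E_{w_i}(W^n),\Delta w_i^{n-1}\big),\qquad 0\le i\le q,\quad n\ge1.\tag{3}$$
For $\Gamma=\infty$ this is exactly BGSAM. For $\Gamma=1$ all momentum coefficients are confined to $[0,\alpha]$. Our results hold for each $\Gamma\in[1,\infty]$.

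## Main results

The assumptions of Fan et al. (2016) are as follows.

- **(A1)** The functions $g,g',g''$ are bounded on $\mathbb R$.
- **(A2)** The sequence $\{w_0^n\}$ is bounded.
- **(A3)** $0<\eta(M\lambda+C_1)(1+\alpha)^2<1$.
- **(A4)** The iterates lie in a compact set containing finitely many stationary points of $E$.

Here $C_1$ is the constant in their formula (16). We use only that it stays bounded when $J$, $q$, the samples, $\|g\|_{C^2}$ and $\sup_n\|w_0^n\|$ stay bounded. Their theorem states that $W^n$ converges to a stationary point under (A1)–(A4).

Call a weight *retained* if its absolute value is at least $a$. For comparison, we first record a consequence of known results.

**Proposition 1** *Let $g$ be $C^2$. For almost every $\eta>0$ and almost every initial point, if the iteration $W^{n+1}=W^n-\eta E_W(W^n)$ converges, then each hidden neuron of the limit has at most $J$ retained incoming weights.*

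With adaptive momentum, the bound $J$ must be replaced by the trivial bound $p$, even when $J=1$.

**Theorem 1** *Let $p\ge6$, $\lambda>0$ and $0<a<1$. Let $w^*\in\mathbb R^p$ have distinct coordinates greater than $a$. There are a sample $(\xi,O)$, a bounded $C^\infty$ function $g_0$ with $g_0'>0$, and $\eta_0>0$ with the following property.*

*For every $\bar\eta\in(0,\eta_0)$, $\bar\alpha\in(0,1)$, integer $K\ge2$ and $\varepsilon>0$, there are a $C^K$ activation $g$ with $g'>0$ and $\|g-g_0\|_{C^K}<\varepsilon$, a neighborhood $\mathcal N$ of $(\bar\eta,\bar\alpha)$, and a nonempty open set $\mathcal U$ of initial pairs such that, for the $p$-1-1 network trained on this one sample:*

*(i) $W^*=(1,w^*)$ is a stationary point of $E$, and its Hessian has $p$ negative eigenvalues and one positive eigenvalue;*

*(ii) for all $(\eta,\alpha)\in\mathcal N$ and $(W^0,W^1)\in\mathcal U$, assumptions (A1)–(A4) hold and the iterates (3) converge geometrically to $W^*$. In particular, every weight is retained.*

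Attraction to a saddle also occurs with a standard analytic activation.

**Theorem 2** *Let $g(t)=1/(1+e^{-t})$, $\alpha\in(0,1)$ and $\lambda>0$. For every sufficiently small $a>0$ there are a finite training set with real targets for the 2-2-1 network, a learning rate $\eta$, and a nonempty open set of initial pairs for which (A1)–(A4) hold and the iterates (3) converge geometrically to one stationary point $W^*$. The Hessian at $W^*$ has four negative and two positive eigenvalues.*

## Description of the examples

The momentum term in (2) has norm at most $\alpha\|v\|$. Its derivative with respect to the previous step $d$ can nevertheless be large, when $d$ is short and nearly orthogonal to $v$. One such step can cancel a perturbation of the weights to first order. A suitable finite sequence of steps cancels all perturbations.

In both examples, one neuron converges along stable directions and serves as a clock. Its motion adds a small oscillating term to the gradients of the other neurons. This term repeats the cancelling sequence at geometrically decreasing scales, and it is of too high an order to affect the Hessian at the limit.

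In Theorem 1 the clock is the output weight, and the oscillation comes from a small perturbation of the activation. In Theorem 2 the clock is a hidden neuron whose weights spiral to zero inside the smoothing interval. The oscillation then comes from the Taylor expansion of the error, which is prescribed through the targets.

## Conclusions

Under (A1)–(A4), "stationary point" in the convergence theorem for BGSAM cannot be replaced by "local minimizer for almost every initialization". For $p\ge6$, these assumptions do not guarantee the removal of a single weight, even with one sample. Requiring a smaller learning rate or a smaller positive momentum factor, or clipping as in (2), does not restore a guarantee over this class of activations.

The open sets constructed here are thin, and we make no claim that the failure is frequent in practice. The activation in Theorem 1 depends on $(\bar\eta,\bar\alpha)$ and is not analytic. Theorem 2 uses tuned parameters and many samples, so it does not violate the count in Proposition 1. Whether that count can fail on an open set for the logistic activation is left open.

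## Appendix

**Proof of Proposition 1** Theorem 7 of Muşat and Boumal (2025) states that, for a $C^2$ function on a Euclidean space and almost every step size, the initial points from which gradient descent converges to a strict saddle form a null set. Any limit of the iteration is stationary.

Suppose neuron $i$ of the limit has more than $J$ retained incoming weights. Some $u\ne0$ supported on these weights is orthogonal to every $\xi^j$. The squared error is constant in this direction, and the penalty has second derivative $-\frac\lambda4\sum_{u_k\ne0}|w_{ik}|^{-3/2}u_k^2<0$. So the limit is a strict saddle. $\square$

### A forced neuron

Fix $\alpha\in(0,1)$ and a diagonal $m\times m$ matrix $N$ with distinct diagonal entries in $(0,1/4]$. Put
$$\Lambda=I+N,\qquad A=N^{-1}\Lambda^2,\qquad\beta=\alpha/2.$$
The diagonal entries of $A$ are distinct and at least $25/4$.

A *$\delta$-orbit* with forcing $b_0,b_1,\ldots\in\mathbb R^m$ is a sequence satisfying
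$$y_{n+1}=y_n+d_n,\qquad d_n=R_{\alpha'}(v_n,d_{n-1}),\qquad\|v_n-Ny_n-b_n\|\le\delta\tag{4}$$
for some $\alpha'\in[0,1]$ with $|\alpha'-\alpha|\le\delta$, with one relaxation. If $n=0$ or $d_{n-1}=0$, we allow any increment
$$d_n=v_n+\alpha'(v_n\cdot u)_+u,\qquad\|u\|\le1.\tag{5}$$
Every value of $R_{\alpha'}$ has the form (5). Hence limits of $\delta$-orbits as $\delta\to0$ are $0$-orbits, and
$$\|y_{n+1}\|\le\tfrac32\|y_n\|+2\|b_n\|+2\delta.\tag{6}$$

Call step $n$ of a $0$-orbit *plain* if $n=0$ and $d_0=v_0$, or if $n\ge1$ and $v_n\cdot d_{n-1}<0$. In both cases $d_n=v_n$.

Consider a forcing $b_0,\dots,b_{P-1}$ with $b_0\ne0$, and its $0$-orbits with a plain first step. Suppose that every step of the orbit from $y_0=0$ is plain or satisfies $v_n\cdot d_{n-1}=\frac12\|d_{n-1}\|^2>0$. Then the map $Y:y_0\mapsto y_P$ is well defined and smooth near $0$. We call the forcing a *reset* if, in addition,
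$$Y(0)=0,\qquad DY(0)=0.$$
Positive multiples of a reset are resets, by homogeneity.

**Lemma 1** *(a) If $m\ge6$ and $\xi\in\mathbb R^m$ has no zero coordinate, there is a reset consisting of multiples of $\xi$.*

*(b) If $m=2$, there is a reset of every length $P\ge11$.*

**Proof** We represent an infinitesimal perturbation $\dot y$ by $x=N\dot y$. A plain step maps $x$ to $\Lambda x$.

A *kick* with data $(v,e)$ consists of a plain step with $v_n=v\ne0$, followed by a step with $b_{n+1}=b_n+e$, where
$$v\cdot(\Lambda v+e)=\tfrac12\|v\|^2.\tag{7}$$
Here $v_{n+1}=\Lambda v+e$. The momentum coefficient $\alpha\,v\cdot(\Lambda v+e)/\|v\|^2$ equals $\beta$, and $d_{n+1}=(\Lambda+\beta I)v+e$. Differentiating with the forcing held fixed, we find that a kick acts by
$$x\mapsto N\big[(A+\beta I)x+\ell(x)v\big],\qquad \ell(x)=\alpha\frac{((2\Lambda-I)v+e)\cdot x}{\|v\|^2}.\tag{8}$$
This map is unchanged when $(v,e)$ is replaced by $(-v,-e)$. It annihilates $x$ if
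$$v=(A+\beta I)x\quad\text{and}\quad\ell(x)=-1.\tag{9}$$

*Part (a).* Call $v$ *admissible* if $0<|\xi\cdot v|<\frac14\|\xi\|\|v\|$ and $\xi\cdot\Lambda^{-1}v\ne0$. For such $v$, condition (7) holds with
$$e=c\xi,\qquad c=-\frac{v\cdot(\Lambda-\frac12I)v}{\xi\cdot v}.$$
Since $|c|\|\xi\|^2>2\|\xi\|\|v\|$ and $\|\Lambda+\beta I\|<2$, the last increment $d$ of this kick satisfies $\xi\cdot d\ne0$. Also,
$$\ell(x)=\alpha\frac{(2\Lambda-I)v\cdot x}{\|v\|^2}-\alpha\frac{v\cdot(\Lambda-\frac12I)v}{\|v\|^2}\,\frac{\xi\cdot x}{\xi\cdot v}.\tag{10}$$

**Step 1. We connect kicks by plain steps.** Suppose that the last increment $d$ satisfies $\xi\cdot d\ne0$, or that no step has been taken. Let $v$ be admissible and $l\ge m+1$. We claim that $l$ plain steps can be followed by the kick associated with $v$ or $-v$.

Plain steps with forcing $c_n\xi$ obey $y_{n+1}=\Lambda y_n+c_n\xi$. The vectors $\xi,\Lambda\xi,\dots,\Lambda^{m-1}\xi$ form a basis, so this linear recursion can reach any point in $l$ steps. Add to $c_0,\dots,c_{l-1}$ the coefficients of
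$$T(1-t)^{l-m-1}\prod_{k=1}^m(1-\Lambda_{kk}t).$$
The generating function of the $i$th coordinate of $y_n$ changes by this polynomial times $\xi_it/(1-\Lambda_{ii}t)$. That product is a polynomial of degree $l-1$, so $y_l$ is unchanged.

The generating function of the $i$th coordinate of the increments changes by
$$T\xi_i(1-t)^{l-m}\prod_{k\ne i}(1-\Lambda_{kk}t).$$
Its $l$ coefficients are nonzero and alternate in sign. The first added increment is $T\xi$, and the last is a nonzero multiple of $T\Lambda^{-1}\xi$.

Choose the sign of $T$ so that $T\xi\cdot d<0$, if $d$ is present. Next choose $\tilde v=\pm v$ to have negative inner product with the last added increment, and steer the linear recursion to $y_l=N^{-1}\tilde v$. For large $|T|$ all $l$ steps are plain, and $c_0\ne0$. The following step, with zero forcing, is plain and has increment $\tilde v$. This proves the claim. The same construction can instead end at $y_l=0$.

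**Step 2. We annihilate a given perturbation $x\ne0$.** Choose $l\in[m+1,2m]$ with $\xi\cdot\Lambda^lx\ne0$, which is possible by the basis property above.

For $\mu\in[\alpha/4,1]$ choose $v_\mu$, affine in $\mu$, such that
$$\big(\xi\cdot\Lambda^kv_\mu\big)_{k=-1,\,0,\,m,\,m+1,\,m+2,\,m+3}=(1,0,0,0,1,\mu-\beta).$$
These six linear conditions are independent. Indeed, a nonzero Laurent polynomial with at most six terms has at most five positive zeros, by Descartes' rule, and $m\ge6$.

For small $\iota>0$, the vector $v_\mu+\iota\xi$ is admissible for all these $\mu$. Take $l$ plain steps, the kick associated with this vector, and $m+1$ plain steps. By (10), the value $\ell(\Lambda^lx)$ for this kick tends to infinity in modulus as $\iota\to0$, uniformly in $\mu$. Divide the resulting perturbation by this value and call it $x_\mu$. It is continuous in $\mu$, and by (8) it tends uniformly to $\Lambda^{m+1}Nv_\mu$. Thus $v=(A+\beta I)x_\mu$ satisfies, uniformly in $\mu$,
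$$\xi\cdot x_\mu\to1,\qquad\xi\cdot v\to\mu,\qquad\xi\cdot\Lambda^{-1}v\to1.$$
Because $\|\xi\|\|v\|\ge\frac{25}4\,\xi\cdot x_\mu$, this $v$ is admissible for small $\iota$.

Evaluate (10) for this $v$ at $x_\mu$. The first term lies in $[0,6/25]$, and $v\cdot(\Lambda-\frac12I)v/\|v\|^2\in[1/2,3/4]$. For small $\iota$ it follows that $\ell(x_\mu)<-1$ at $\mu=\alpha/4$ and $\ell(x_\mu)>-1$ at $\mu=1$. Some intermediate $\mu$ gives (9). Fix this $\mu$ and realize both kicks by Step 1.

**Step 3. We complete the reset.** Start from $y_0=0$. Apply Step 2 to a nonzero vector in the image of the derivative accumulated so far. Each application lowers the rank, so after at most $m$ applications the derivative is zero. Return to $y=0$ by Step 1.

*Part (b).* The forcing is now unrestricted, so each $v_n$ can be prescribed. Before a desired kick $(v,e)$, insert one plain step whose increment is not orthogonal to $v$. One of the kicks $\pm(v,e)$ can then follow.

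If $x$ and $v$ are independent, $e$ can be chosen to satisfy (7) and to give $\ell(x)$ any value. If both coordinates of $x$ are nonzero, then $x$ and $(A+\beta I)x$ are independent, so one kick achieves (9). If $x\neq0$ lies on an axis, a preliminary kick with $v=(1,1)$ and large $\ell(x)$ makes both coordinates nonzero. Starting with $x=(1,1)$, we therefore make the derivative zero with at most three kicks, that is, in at most nine steps.

Let $y$ be the position reached, $d\ne0$ the last increment, and $l\ge2$ the number of steps remaining. The increments
$$-\frac yl-T(-1)^j\binom{l-1}jd,\qquad0\le j<l,$$
sum to $-y$ and give plain steps for large $T>0$. $\square$

The next lemma makes a reset insensitive to the incoming momentum, to small errors and, in part (b), to the phase of the clock. The lengths do not depend on the contraction factor $\theta$.

**Lemma 2** *Suppose there is a reset of length $P$, and let $\theta\in(0,1)$.*

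*(a) There are a forcing of length $P+1$ and $\delta>0$ such that every $\delta$-orbit with $\|y_0\|\le1$ satisfies $\|y_{P+1}\|\le\theta$.*

*(b) Let $L=2P+9$. There are $\delta>0$ and a $C^\infty$ function $B$, supported in $[3,L-3]$ and taking values in the span of the reset, with the following property. For every $\tau\in[0,2]$, every $\delta$-orbit with forcing $B(\tau+n)$ and $\|y_0\|\le1$ satisfies $\|y_n\|\le\theta$ for $L-3\le n\le L+1$.*

**Proof** By (6) and compactness, it suffices in both parts to obtain the bound $\theta/2$ for $0$-orbits. Normalize the reset so that $\|b_0\|=1$.

For $\epsilon>0$ and $s\ge0$, consider the forcing $(-\epsilon b_0,sb_0,\dots,sb_{P-1})$. We claim that, with $C$ depending only on the reset,
$$\|y_0\|\le\epsilon\quad\Longrightarrow\quad\|y_{P+1}\|\le\frac{C\epsilon^2}{s+\epsilon}.\tag{11}$$
We have $v_0\cdot b_0\le-3\epsilon/4$ and $\|v_0\|\le5\epsilon/4$. For $\|u\|\le1$,
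$$(v_0\cdot u)_+(u\cdot b_0)\le\tfrac12(v_0\cdot b_0+\|v_0\|).$$
Hence $d_0\cdot b_0\le-\epsilon/2$, while $\|d_0\|\le5\epsilon/2$ and $\|y_1\|\le7\epsilon/2$. It follows that $v_1\cdot d_0\le-s\epsilon/2+35\epsilon^2/16$.

When $s/\epsilon$ exceeds a suitable constant, step 1 is therefore plain, and $y_{P+1}=sY(y_1/s)=O(\epsilon^2/s)$. Otherwise (6) gives $y_{P+1}=O(\epsilon)$. This proves (11). Taking $\epsilon=1$ and $s$ large proves (a).

For (b), we use two copies of this forcing, offset by half a step. Choose smooth functions $\chi_0,\chi_1,\chi_2$ with values in $[0,1]$ and compact supports in $(0,1)$ such that:

- $\chi_0=1$ on $[3/8,5/8]$, and $\chi_0=0$ outside $\mathcal I=[1/8,7/8]$;
- $\chi_1=1$ on $\mathcal I$;
- $\chi_2=1$ on the support of $\chi_1$.

Put $T_1=3$, $T_2=P+9/2$, $\epsilon_1(t)=4$ and $\epsilon_2(t)=C'(s^{-1}+\chi_0(t))$, where $s\ge1$. For $i=1,2$, $0\le t<1$ and $0\le j<P$, set
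$$B(T_i+t)=-\epsilon_i(t)\chi_2(t)b_0,\qquad B(T_i+1+j+t)=s\chi_1(t)b_j.$$
Set $B=0$ elsewhere.

The sequence $\tau+n$ samples the two copies at phases $t_1$ and $t_2=t_1+\frac12\pmod1$. If copy $i$ is entered with $\|y\|\le\epsilon_i=\epsilon_i(t_i)$, it is left with $y=O(\epsilon_i)$. This follows from (11) if $\chi_2(t_i)=1$, and from (6) otherwise, since then $\chi_1(t_i)=0$. If $t_i\in\mathcal I$, (11) gives the better bound $O(\epsilon_i^2/s)$.

At most three unforced steps precede the first copy, so it is entered with $\|y\|<4$. At most one unforced step separates the copies. Thus the second is entered with $y=O(1/s)$ if $t_1\in\mathcal I$, and with $y=O(1)$ otherwise. In the latter case $\chi_0(t_2)=1$. So for $C'$ large, independently of $s$, the second copy is entered with $\|y\|\le\epsilon_2$.

It is left with $y=O(1/s)$, because either $t_2\in\mathcal I$ or $\epsilon_2=C'/s$. This happens by time $2P+6=L-3$, and only a bounded number of unforced steps remain. Taking $s$ large proves (b). $\square$

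### Proof of Theorem 1

**Step 1. We construct the network.** Put
$$\xi_k=(w_k^*)^{-1/2},\qquad t_*=\xi\cdot w^*,\qquad S_*=e^{t_*}>t_*,\qquad O=S_*+2.$$
Choose $g_0\in C^\infty$ satisfying (A1) and $g_0'>0$, with
$$g_0(t)=e^t\ \text{ near }t_*,\qquad g_0(S)=O-\sqrt{1-\lambda\log(S/S_*)}\ \text{ near }S_*.$$
This is possible because both pieces have positive derivative and $g_0(t_*)<g_0(S_*)$.

We obtain $g$ by replacing the second piece with
$$g(S)=O-\sqrt{1-\lambda\sigma+2\psi(\sigma)},\qquad\sigma=\log(S/S_*).$$
Here $\psi$ will be $C^K$-small, supported in a fixed short interval about $0$, and such that $\psi'(0)=\psi''(0)=0$.

Write $w_0=1+x$ and $w_1=w^*+y$. Near $W^*$ we have $\sigma=\log(1+x)+\xi\cdot y$ and
$$E=\frac12-\frac\lambda2\sigma+\psi(\sigma)+\lambda\sqrt{1+x}+\lambda\sum_k\sqrt{w_k^*+y_k}.\tag{12}$$
Thus $W^*$ is stationary, with Hessian
$$\tfrac\lambda4\operatorname{diag}\big(1,-(w_1^*)^{-3/2},\dots,-(w_p^*)^{-3/2}\big).$$
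This proves (i).

Let $\bar C_1$ bound $C_1$ whenever $\|g-g_0\|_{C^2}\le1$ and $\sup_n|w_0^n|\le2$. Choose $\eta_0$ so that
$$\eta_0\lambda\le\min\{1,\min_k(w_k^*)^{3/2}\},\qquad4\eta_0(M\lambda+\bar C_1)<1.$$
We will take $\mathcal N\subset(0,\eta_0)\times(0,1)$.

**Step 2. We choose $\psi$.** Set
$$N=\tfrac14\bar\eta\lambda\operatorname{diag}\big((w_k^*)^{-3/2}\big),\qquad\rho=1-\tfrac14\bar\eta(1+\bar\alpha)\lambda\in(0,1).$$
Lemma 1(a), with momentum factor $\bar\alpha$, gives a reset and hence the length $L$ in Lemma 2(b). Apply that lemma with $\theta=\rho^{KL}$. It gives $\delta>0$ and $B=b\,\xi$ with a scalar function $b$.

Let $\tau(\sigma)=\log\sigma/\log\rho$. Define $\psi=0$ for $\sigma\le0$, and for $\sigma>0$ integrate
$$\psi'(\sigma)=-\frac1{\bar\eta}\sum_{k\ge k_0}\theta^k\,b\big(\tau(\sigma)-kL\big)\tag{13}$$
from $0$. The $k$th term is supported where $\rho^{(k+1)L}<\sigma<\rho^{kL}$, and there $\theta^k=O(\sigma^K)$. Therefore $\psi^{(j)}(\sigma)=O(\sigma^{K+1-j})$ for $0\le j\le K$, uniformly in $k_0$. So $\psi$ is $C^K$, and its derivatives up to order $K$ vanish at $0$.

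Since $\psi$ is constant for $\sigma\ge\rho^{k_0L}$, its $C^K$ norm tends to zero as $k_0\to\infty$. Multiply $\psi$ by a fixed cutoff equal to $1$ near $0$. For large $k_0$ we then have $g'>0$ and $\|g-g_0\|_{C^K}<\min\{\varepsilon,1\}$.

**Step 3. We show that the iteration passes from each scale to the next.** Write $\sigma_n,y_n$ for the values at $W^n$. Say that the iteration *enters stage $k$* at time $n$ if $\sigma_n>0$ and
$$kL\le\tau(\sigma_n)<kL+2,\qquad\|y_n\|\le\theta^k,\qquad\Delta w_0^{n-1}\le-\eta E_x(W^n).\tag{14}$$
We claim that, for $k_0$ large and $\mathcal N$ small, entry into a stage $k\ge k_0$ is followed within $L+1$ steps by entry into stage $k+1$.

Put $r=\rho^{kL}$, so that $\theta^k=r^K\le r^2$. The following estimates are proved together by induction over these steps. Their constants are independent of $k$, of $k_0$, and of $(\eta,\alpha)$ near $(\bar\eta,\bar\alpha)$.

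While $0<\sigma\le r$ we have $\psi'(\sigma)=O(\theta^k)$. Each increment of $y$ has norm at most $2\eta\|E_y\|$, so (12) gives $y=O(\theta^k)$. Consequently
$$x=\sigma+O(r^2),\qquad E_x=\tfrac14\lambda\sigma+O(r^2).$$
While $\sigma$ is comparable to $r$, this makes $E_x$ positive. The last condition of (14) then says that the momentum of the scalar $w_0$ is active and unclipped. Its increment is $-\eta(1+\alpha)E_x$, and hence
$$\sigma_{j+1}=\sigma_j\big(1-\tfrac14\eta(1+\alpha)\lambda+O(r)\big).$$
So $\sigma$ decreases and remains comparable to $r$. Also $E_x$ decreases, so the last condition of (14) is reproduced. This closes the induction.

It follows that $\tau(\sigma_{n+j})-\tau(\sigma_n)-j$ is arbitrarily small for $j\le L+1$, once $k_0$ is large and $\mathcal N$ is small. Let $j_*$ be the first $j$ with $\tau(\sigma_{n+j})\ge(k+1)L$. Then $L-3\le j_*\le L+1$ and $\tau(\sigma_{n+j_*})<(k+1)L+2$.

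Before time $n+j_*$ only the $k$th term of (13) contributes, and
$$-\eta E_y=\frac\eta{\bar\eta}\Big(Ny+\theta^kB\big(\tau(\sigma)-kL\big)+O(\|y\|^2)\Big).$$
Since $B$ is Lipschitz, the sequence $y_{n+j}/\theta^k$, $0\le j\le j_*$, is a $\delta$-orbit with forcing $B(\tau(\sigma_n)-kL+j)$, for large $k_0$ and small $\mathcal N$. Lemma 2(b) gives $\|y_{n+j_*}\|\le\theta^{k+1}$. This proves the claim.

**Step 4. We choose the initial set and check the assumptions.** Fix $k_0$ and $\mathcal N$ as above. Since the Hessian at $W^*$ is nonsingular, there is a closed ball $\Phi$ about $W^*$, of radius less than $1$, containing no other stationary point.

For a large $k\ge k_0$, let $\mathcal U$ consist of the pairs in the interior of $\Phi\times\Phi$ for which $W^1=(1+x,w^*+y)$ satisfies
$$\rho^{kL+2}<\sigma<\rho^{kL},\qquad\|y\|<\theta^k,\qquad w_0^0-w_0^1>x.$$
This set is open and nonempty. Its elements satisfy (14) at time $1$, because $0<\eta E_x<x$ there.

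By Step 3 the iterates stay in $\Phi$ and converge geometrically to $W^*$. This gives (A2) and (A4). Assumption (A1) holds by construction, and (A3) follows from the choice of $\eta_0$. $\square$

### Proof of Theorem 2

We need two more lemmas. The first provides the clock. Identify $\mathbb R^2$ with $\mathbb C$.

**Lemma 3** *Let $\alpha\in(0,1)$. For every sufficiently large integer $L$ there are $h\in((1+\alpha)^{-2},(1+\alpha)^{-1})$, an angle $\varphi_*$, and $\zeta\in\mathbb C$ with $0<|\zeta|<1$ and $\arg\zeta=\pi/L$, with the following property.*

*Fix $C>0$, and let $\rho>0$ be sufficiently small. Suppose that, for $0\le n<n_1$,*
$$z_{n+1}=z_n+d_n,\qquad d_n=R_\alpha(v_n,d_{n-1}),\qquad|v_n+hz_n|\le C|z_n|^2,$$
*and that*
$$|z_0/\rho-1|<\rho,\qquad|d_{-1}|>|z_0|,\qquad|\arg(-z_0/d_{-1})-\varphi_*|<\rho.\tag{15}$$
*Then $z_n=\rho\zeta^n(1+O(\rho))$ for $n\le n_1$, uniformly in $n$ and $n_1$.*

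**Proof** Put $\varphi_n=\arg(-z_n/d_{n-1})$. First suppose that $v_n=-hz_n$, $|\varphi_n|<\pi/2$ and $|v_n|\le|d_{n-1}|$. The momentum is then active and unclipped, so
$$d_n=-c(\varphi_n)z_n,\qquad c(\varphi)=h\big(1+\alpha e^{-i\varphi}\cos\varphi\big).$$
Thus $z_{n+1}=(1-c)z_n$ and $\varphi_{n+1}=\arg(\bar c-|c|^2)$.

With $\gamma=h(1+\alpha)^2-1\in(0,\alpha)$ and $T=\tan\varphi$, direct calculation gives
$$\bar c-|c|^2=h\cos^2\varphi\,\big[(1-h)T^2+\alpha-\gamma+i\alpha T\big].$$
The real part is positive, and the angle evolves by
$$T\mapsto\frac{\alpha T}{(1-h)T^2+\alpha-\gamma}.$$
This map fixes $T_*=\sqrt{\gamma/(1-h)}$, where its derivative is $1-2\gamma/\alpha\in(-1,1)$.

Let $\varphi_*=\arctan T_*$ and $\zeta=1-c(\varphi_*)$. Then $\operatorname{Im}\zeta>0$, and $|\zeta|<1$ because $\operatorname{Re}c>|c|^2$. As $\gamma\to0$ we have $\zeta\to\alpha/(1+\alpha)$. By continuity, $\arg\zeta$ takes the value $\pi/L$ for every large $L$.

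Now include the error in $v_n$, and let $e_n=|\varphi_n-\varphi_*|$. For small $e_n$ and $|z_n|$ we obtain
$$e_{n+1}\le c_0e_n+O(|z_n|),\qquad z_{n+1}=\zeta z_n\big(1+O(e_n+|z_n|)\big),$$
with $c_0<1$. The condition $|v_n|\le|d_{n-1}|$ holds initially and persists, since $|v_{n+1}|<|v_n|\le|d_n|$. For a large constant $C'$, the quantity $e_n+C'|z_n|$ therefore decreases geometrically from $O(\rho)$. Multiplying the relations for $z_{n+1}/z_n$ proves the lemma. $\square$

For the 2-2-1 logistic network put
$$W^*=\big((1,1),(1,1),(0,0)\big),\qquad(w_0,w_1,w_2)=W^*+(y,y',z).$$
Given $D\ge2$, let $\mathcal D$ consist of all partial derivatives of orders one and two, together with $\partial_{y_i}\partial_z^\nu$ and $\partial_{y'_i}\partial_z^\nu$ for multi-indices with $2\le|\nu|\le D$.

We identify $\partial_{y'_i}\partial_z^\nu$ with $\partial_{y'_k}\partial_z^{\nu'}$ when the monomials $\xi_i\xi^\nu$ and $\xi_k\xi^{\nu'}$ coincide. Identified derivatives agree on every smooth function of $(y,y'\cdot\xi,z\cdot\xi)$, and hence on the squared error.

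**Lemma 4** *There are $J=|\mathcal D|$ inputs for which the map from the targets to the $\mathcal D$-derivatives of the squared error at $W^*$ is an affine bijection.*

**Proof** Let $g(S)$ be the network output on input $\xi$. The derivatives of $\frac12(O-g(S))^2$ are affine in $O$, with linear part $-O\,\partial g(S)$. It suffices to show that the functions $\xi\mapsto\partial g(S)|_{W^*}$, $\partial\in\mathcal D$, are linearly independent. Their evaluation matrix at suitable $J$ points is then invertible.

Put $x=\xi_1+\xi_2$, $s=g(x)$ and $t=g(s+\frac12)$. We first check that $\xi_1,\xi_2,s,t$ satisfy no nonzero polynomial relation. Since $\xi_1$ and $x$ vary independently, it is enough to consider a relation among $x,s,t$. Such a relation continues analytically to complex $x$ outside a closed countable set. Both $s$ and $t$ have period $2\pi i$ in $x$, so the coefficient of each power of $x$ vanishes. Each coefficient is a polynomial in $s$ and $g(s+\frac12)$. The same periodicity argument in the variable $s$ shows that it is the zero polynomial.

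Since $g'=g(1-g)$, the value $g^{(k)}(S)$ at $W^*$ is a polynomial of degree exactly $k+1$ in $t$. All derivatives of $S$ at $W^*$ are polynomials in $\xi$ and $s$, and
$$\nabla S=\big(s,\ \tfrac12;\ s(1-s)\xi;\ \tfrac14\xi\big).$$
Suppose a nontrivial linear relation exists, and let $k$ be the highest order in it. The coefficient of $t^{k+1}$ gives a nontrivial relation among the corresponding monomials of degree $k$ in $\nabla S$. Up to nonzero constants, these monomials are as follows.

- For $k=1$: the functions $1$, $s$, $\xi_i$ and $s(1-s)\xi_i$.
- For $k=2$: the functions $1,s,s^2$; the products of $\xi_i$ with $1,s,s(1-s),s^2(1-s)$; and the products of $\xi^\nu$, $|\nu|=2$, with $1,s(1-s),s^2(1-s)^2$.
- For $k\ge3$: the functions $\xi^\nu$ and $s\xi^\nu$ with $|\nu|=k-1$, and $s(1-s)\xi^\nu$ with $|\nu|=k$.

Each list is linearly independent, which is a contradiction. $\square$

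We now prove Theorem 2 in three steps.

**Step 1. We construct the forcing.** Fix $L\ge12$, $h$ and $\zeta$ as in Lemma 3. Put $D=2L-2$ and $\theta=|\zeta|^{LD}$, and fix the inputs given by Lemma 4. None of these choices depends on $a$. Set
$$\eta=\frac h{2M\lambda},\qquad H=\operatorname{diag}(1,2),\qquad N=\eta H.$$
As $a\to0$ we have $\eta\to0$, so we may assume $a<1$ and $\|N\|\le1/4$. Lemmas 1(b) and 2(a) give $\delta>0$ and a forcing $b_0,\dots,b_{L-1}$ whose $\delta$-orbits carry the unit ball into the ball of radius $\theta$.

There is a real homogeneous polynomial $Q$ of degree $D+1$ on $\mathbb R^2$ with $\nabla Q(\zeta^n)=b_n$ for $0\le n<L$. To see this, note that these points lie on distinct lines through $0$. Let $l_k$ be a nonzero linear form vanishing at $\zeta^k$, and take
$$Q=\sum_{n=0}^{L-1}u_n\prod_{k\ne n}l_k^2$$
with linear forms $u_n$. Only the $n$th term contributes to $\nabla Q(\zeta^n)$. If that contribution vanishes, Euler's identity gives $u_n(\zeta^n)=0$, and then $\nabla u_n=0$. Hence the linear map $u_n\mapsto\nabla Q(\zeta^n)$ is bijective.

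Since $\zeta^L=-|\zeta|^L$ and $D$ is even,
$$\nabla Q(\zeta^{kL+n})=\theta^kb_n,\qquad k\ge0,\quad0\le n<L.\tag{16}$$

**Step 2. We choose the targets.** Take $\kappa>0$ so small that all coefficients of $\kappa Q/\eta$ have modulus at most $1$. By Lemma 4, choose the targets so that the $\mathcal D$-derivatives of $E$ at $W^*$ equal those of
$$-\tfrac12y\cdot Hy-\tfrac12y'\cdot Hy'+M\lambda|z|^2-\frac\kappa\eta(y+y')\cdot\nabla Q(z).\tag{17}$$
This prescription respects the identifications in $\mathcal D$, because $\nabla Q$ is a gradient and the penalty has no mixed derivatives. It makes $W^*$ stationary, with Hessian $\operatorname{diag}(-H,-H,2M\lambda I)$.

The term $M\lambda|z|^2$ is supplied by the penalty. The other $\mathcal D$-derivatives of the penalty at $W^*$ do not depend on $a$. Thus the targets stay bounded as $a\to0$, and so does $C_1$ for runs with $\sup_n\|w_0^n\|\le2$. For small $a$, such runs satisfy
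$$\eta(M\lambda+C_1)(1+\alpha)^2<\frac{1+\alpha}2+4\eta C_1<1,$$
which is (A3). Fix such an $a$.

**Step 3. We show that an open set converges to $W^*$.** Write $X=(y,y')$. By (17) and Taylor's theorem,
$$\begin{aligned}-\eta E_y&=Ny+\kappa\nabla Q(z)+O\big(\|X\|^2+\|X\||z|+|z|^{D+1}\big),\\-\eta E_z&=-hz+O\big(\|X\|^2+|z|^2\big).\end{aligned}\tag{18}$$
The first formula also holds with $y'$ in place of $y$.

Let $\Phi$ be a closed ball about $W^*$, of radius less than $1/2$, containing no other stationary point. Renumber time so that $W^1$ has index $0$, and put $r_k=\kappa\rho^D\theta^k$. Consider the initial pairs in the interior of $\Phi\times\Phi$ that satisfy (15) and $\|y_0\|,\|y_0'\|<r_0$. For small $\rho$ they form a nonempty open set.

We prove by induction that $\|y_{kL}\|,\|y'_{kL}\|\le r_k$ for all $k$, and that $\|X_n\|\le|z_n|$ for all $n$. As long as the latter bound has held at earlier times, (18) and Lemma 3 give $z_n=\rho\zeta^n(1+O(\rho))$. Hence $|z|^D$ is comparable to $r_k$ during the $k$th period, and by (16),
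$$\kappa\nabla Q(z_{kL+n})=r_k\big(b_n+O(\rho)\big),\qquad0\le n<L.$$

By (18) and $\|R_\alpha(v,d)\|\le2\|v\|$, we have $X=O(r_k)$ throughout this period. Since $D\ge2$, the bound $\|X\|\le|z|$ persists for small $\rho$. The remainder in the first line of (18) is then $O(\rho r_k)$. All these constants are independent of $k$ and $\rho$.

For small $\rho$, both $y_{kL+n}/r_k$ and $y'_{kL+n}/r_k$ are therefore $\delta$-orbits with forcing $b_0,\dots,b_{L-1}$. By Step 1, both $y$ and $y'$ have norm at most $\theta r_k=r_{k+1}$ at the end of the period. This completes the induction.

For small $\rho$ the iterates thus stay in $\Phi$ and converge geometrically to $W^*$. This gives (A2) and (A4), and it gives the bound $\|w_0^n\|\le2$ used for (A3). The logistic function satisfies (A1). $\square$
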